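\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{ex}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Existence, Regularity and the Lavrentiev Phenomenon\\
for Autonomous Variational Problems on Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On an interval, the second Euler--Lagrange equation and the changes of time behind it show that autonomous variational problems have regular minimizers and no Lavrentiev gap. On a general time scale the equation is false. We determine the time scales on which its consequences remain true. Call a point of a compact time scale \emph{buried} if it is not an endpoint of a gap and lies in no nondegenerate interval of the time scale. Existence of classical minimizers, Lipschitz regularity, and absence of the Lavrentiev phenomenon are each equivalent to the absence of buried points. The singular sets of minimizers are exactly the compact null sets of buried points. Each of them occurs for a scalar, autonomous, real-analytic Lagrangian that is strictly convex in the velocity and uniformly as close as one wishes to $v^2$. As an application, we obtain Lipschitz bounds that are uniform over all sufficiently fine time scales.
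\end{abstract}

\section{INTRODUCTION}

The calculus of variations on time scales treats continuous, discrete and hybrid problems in one framework \cite{Bohner,BP,HZ}. Its literature is mostly concerned with necessary conditions for minimizers in the class $\mathrm{C}^1_{rd}$, the analogue of $\mathrm{C}^1$. To use such conditions one has to know that this class contains a minimizer. We study that question for autonomous problems.

Let $\T\subset\R$ be a compact time scale with $a=\min\T<b=\max\T$, and let $L:\R^n\times\R^n\to\R$. The problem is
\begin{equation}\label{problem}
I[q]=\int_a^b L(q^\sigma(t),q^\Delta(t))\,\Delta t\longrightarrow\min,
\qquad q(a)=q_a,\quad q(b)=q_b .
\end{equation}
Unless another class is named, the minimum is taken over absolutely continuous functions.

For $\T=[a,b]$ the situation is well understood. If a smooth, strictly convex, superlinear Lagrangian depends on $t$, its minimizers are regular outside a closed null set \cite{Tonelli}. This set can be nonempty, as Ball and Mizel showed \cite{BM}. Davie proved that it can be any closed null set \cite{Davie}. The infimum over Lipschitz functions can also exceed the minimum \cite{Mania,BM}, which is the Lavrentiev phenomenon. Gratwick obtained Davie's conclusion without it \cite{Gratwick}. None of this happens for autonomous problems. Their minimizers are Lipschitz, by a theorem of Clarke and Vinter \cite{CV} extended in \cite{AAB,DMF}, and they have no Lavrentiev gap \cite{ASC,CFM,CM}. The proofs use changes of the time variable, either directly or through the second Euler--Lagrange equation $\partial_vL\cdot\dot q-L=const$.

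Bartosiewicz, Martins and Torres \cite{BMT} proposed an extension of that equation to time scales. They recalled its role in existence, regularity and the Lavrentiev phenomenon, and recorded a suggestion of Vinter to apply it to time discretization. Anerot, Cresson and Pierret \cite{ACP} later showed that the associated Noether theorem is incorrect. The equation itself already fails on a time scale with three points (Example~\ref{ex:three}), because a change of time does not preserve $\T$. This leaves open whether the three classical consequences survive. A priori bounds are known for discrete actions with a constant step \cite{ST}. We know of no regularity theorem for absolutely continuous minimizers on a general time scale under superlinearity alone.

The answer depends on one topological property of $\T$. A point of $\T$ is \emph{buried} if gaps of $\T$ accumulate at it from every side available in $[a,b]$. Our main result (Theorem~\ref{thm:main}) is that, in every dimension $n$, the following are equivalent:
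\begin{enumerate}
\item[(i)] $\T$ has no buried point;
\item[(ii)] for every Tonelli Lagrangian, \eqref{problem} has a solution in the class $\mathrm{C}^1_{rd}$;
\item[(iii)] for every locally Lipschitz superlinear Lagrangian, all minimizers are Lipschitz;
\item[(iv)] no continuous nonnegative Lagrangian exhibits the Lavrentiev phenomenon.
\end{enumerate}
Thus all three properties fail on the quantum time scale $\{0\}\cup\{2^{-k}:k\ge0\}$, and all three hold once the point $-1$ is added to it. We also find all possible singular sets: they are the compact null sets of buried points (Theorems~\ref{thm:partial} and~\ref{thm:sets}). This is the counterpart of the theorems of Tonelli and Davie, with the time scale taking the place of explicit dependence on time.

Our counterexamples follow the general plan of \cite{Mania,Davie,GP,Gratwick}: fix a steep trajectory and make departures from it expensive. Those constructions use a penalty that depends on $t$. Ours may not, and it uses the gaps of $\T$ to tie position to time.

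Section~\ref{sec:prel} collects the notions and known results that we need. The main results are proved in Section~\ref{sec:main} and applied to discretization in Section~\ref{sec:appl}.

\section{PRELIMINARIES ON TIME SCALES}\label{sec:prel}

Our terminology is that of \cite{BP}. A \emph{gap} of $\T$ is a component of $[a,b]\setminus\T$. For every $t\in[a,b]$ put
\[
\sigma(t)=\inf\{s\in\T:s>t\},\qquad \rho(t)=\sup\{s\in\T:s<t\},
\]
with $\sigma(b)=b$ and $\rho(a)=a$, and write $q^\sigma=q\circ\sigma$. On a gap, $\sigma$ is constant and equal to the right endpoint. We write $|A|$ for Lebesgue measure and $w^+=\max(w,0)$.

A \emph{trajectory} is an absolutely continuous map $q:[a,b]\to\R^n$ that is affine on each gap. Restriction to $\T$ identifies trajectories with absolutely continuous functions on $\T$, and the delta integral becomes
\[
I[q]=\int_a^b L(q^\sigma(t),\dot q(t))\,dt ;
\]
see \cite{CaVi1,CaVi2}. The reader may take this formula as the definition of $I$. Functions of class $\mathrm{C}^1_{rd}$, those with an rd-continuous delta derivative, give Lipschitz trajectories. If $c<d$ belong to $\T$, changing $q$ on $(c,d)$ does not change the integrand outside $[c,d]$.

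\begin{definition}
A \emph{cell} is the closure of a gap, or a nondegenerate closed interval contained in $\T$. A point of $[a,b]$ is \emph{buried} if it belongs to no cell. The set of buried points is denoted by $\T^*$.
\end{definition}

The word is borrowed from the theory of Julia sets. Clearly $\T^*\subset\T$. If $t$ is buried and $t<b$, every interval $(t,t+r)$ contains the closures of infinitely many gaps. The same holds on the left if $t>a$.

\begin{definition}
The \emph{singular set} $\Sigma(q)$ consists of the points of $[a,b]$ that have no neighborhood on which $q$ is Lipschitz. Problem \eqref{problem} exhibits the \emph{Lavrentiev phenomenon} if the infimum over Lipschitz trajectories exceeds the infimum over all trajectories.
\end{definition}

\begin{definition}
A Lagrangian $L$ is \emph{superlinear} if for every $K$ there is $C$ such that $L(x,v)\ge K|v|-C$ for all $(x,v)$. It is a \emph{Tonelli Lagrangian} if, in addition, it is of class $\mathrm{C}^2$ and $\partial_v^2L$ is positive definite.
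\end{definition}

\begin{ex}\label{ex:three}
Let $\T=\{0,1,2\}$, $L=v^2+2x$, $q_a=0$ and $q_b=1$. With $y=q(1)$ we have $I=2y^2+3$, so the minimizer has $q(1)=0$. The energy $(q^\Delta)^2-2q^\sigma$ equals $0$ at $t=0$ and $-1$ at $t=1$. Hence the second Erdmann condition of \cite{BMT} does not hold.
\end{ex}

We use three known theorems, stated in the special cases that we need.

\begin{theorem}[Ioffe \cite{Ioffe}]\label{thm:ioffe}
Let $L$ be continuous, bounded below and convex in $v$. If $x_j\to x$ strongly and $v_j\to v$ weakly in $L^1([a,b];\R^n)$, then $\int_a^bL(x,v)\le\liminf_j\int_a^bL(x_j,v_j)$.
\end{theorem}

\begin{theorem}[Theorem 2.1 of \cite{DMF}]\label{thm:dmf}
If $\T$ is an interval and $L$ is continuous and superlinear, then every minimizer of \eqref{problem} is Lipschitz.
\end{theorem}

\begin{theorem}[Whitney \cite{Whitney}]\label{thm:whitney}
Let $f\in\mathrm{C}^2(\R^2)$ and let $\delta:\R^2\to(0,\infty)$ be continuous. There is a real-analytic $g$ with $|\partial^\alpha(g-f)|\le\delta$ on $\R^2$ for all $|\alpha|\le2$.
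\end{theorem}

The next lemma is the direct method together with the first Euler--Lagrange equation (cf.\ \cite{Bohner}).

\begin{lemma}\label{lem:EL}
Let $L$ be a Tonelli Lagrangian. Then \eqref{problem} has a minimizer. Let $q$ be a minimizer and let $c<d$ belong to $\T$. Suppose that $q$ is Lipschitz on $[c,d]$, or that $|\partial_xL|+|\partial_vL|\le C(1+|v|)$ for all $v$ and all $x$ near $q([c,d])$. Then $q$ is of class $\mathrm{C}^1_{rd}$ on $[c,d]\cap\T$.
\end{lemma}

\begin{proof}
By superlinearity, the derivatives of a minimizing sequence $q_j$ are uniformly integrable. Along a subsequence, $q_j\to q$ uniformly and $\dot q_j\to\dot q$ weakly in $L^1$. The limit is a trajectory and $q_j^\sigma\to q^\sigma$ uniformly. By Theorem~\ref{thm:ioffe}, $q$ is a minimizer.

Under either additional hypothesis, we may differentiate $I$ in the direction $\int_c^t\varphi$, where $\varphi$ is bounded, constant on gaps, supported in $[c,d]$ and of mean zero. Put $\underline s=\max(\T\cap[c,s])$. Fubini's theorem shows that
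\[
\partial_vL(q^\sigma(s),\dot q(s))-\int_c^{\underline s}\partial_xL(q^\sigma,\dot q)\,dt
\]
is orthogonal to every such $\varphi$. This function is itself constant on gaps, so it is constant a.e.\ on $[c,d]$. Hence $\partial_vL(q^\sigma(s),\dot q(s))=p(\underline s)$ with $p$ continuous. The inverse $Y(x,\cdot)$ of $\partial_vL(x,\cdot)$ is defined on $\R^n$ and is jointly continuous. Thus $q$ is a delta antiderivative of the rd-continuous function $Y(q^\sigma,p)$.
\end{proof}

\section{MAIN RESULTS}\label{sec:main}

We begin with an estimate that needs no change of time. It moves displacement from the instants where a trajectory is fast to those where it is slow.

\begin{lemma}\label{lem:transfer}
Let $L$ be locally Lipschitz and superlinear, and let $R\ge1$. There are $R'$ and $\delta>0$, depending only on $L$, $R$ and $b-a$, with the following property. Let $q$ be a minimizer with $|q|\le R$, let $c<d$ belong to $\T$, and put
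\[
N=\{t\in[c,d]:|\dot q(t)|>R\},\qquad B=[c,d]\setminus N .
\]
If $|N|\le\delta$ and $\int_N|\dot q|\le R|B|$, then $|\dot q|\le R'$ a.e.\ on $[c,d]$. In particular, the conclusion holds if
\begin{equation}\label{eq:small}
d-c\le\delta\qquad\text{and}\qquad\int_c^d|\dot q|\le\tfrac12R(d-c).
\end{equation}
\end{lemma}

\begin{proof}
Put $T=b-a$. Let $\Lambda(r)\ge1$ bound both $|L|$ and the Lipschitz constant of $L$ on $\{|x|\le R+2RT,\ |v|\le r\}$. Let $K=2(1+T)\Lambda(2R)+2$. Choose $R'\ge2R$ such that $L\ge K|v|$ for $|v|>R'$, and let $\delta=1/(2\Lambda(R'))$.

Let $A=\{t\in[c,d]:|\dot q|>R'\}$ and suppose that $m=\int_A|\dot q|>0$. Then $|A|\le m\le R|B|$. Define $y$ by $y(a)=q_a$ and
\[
\dot y=0\ \text{ on }A,\qquad
\dot y=\dot q+\frac1{|B|}\int_A\dot q\ \text{ on }B,\qquad
\dot y=\dot q\ \text{ elsewhere}.
\]
The derivative $\dot y$ is constant on gaps, so $y$ is a trajectory. It equals $q$ outside $(c,d)$. Moreover $|y-q|\le2m$, and $|\dot y|\le2R$ on $B$. Estimating on $A$, $B$ and $N\setminus A$ in turn,
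\[
I[y]-I[q]\le(\Lambda(2R)-K)m+\Lambda(2R)(2mT+m)+2m\Lambda(R')\delta=-m .
\]
This contradicts minimality. Finally, \eqref{eq:small} gives $|B|\ge(d-c)/2$ by Chebyshev's inequality, and both hypotheses follow.
\end{proof}

\begin{theorem}[partial regularity]\label{thm:partial}
Let $L$ be locally Lipschitz and superlinear. For every minimizer $q$ of \eqref{problem}, the set $\Sigma(q)$ is a compact subset of $\T^*$ of measure zero.
\end{theorem}

\begin{proof}
The set $\Sigma(q)$ is closed by definition. Let $[c_0,d_0]$ be a cell. Then $q$ is Lipschitz on it: this is trivial for a gap, and follows from Theorem~\ref{thm:dmf} for an interval. Let $R\ge1$ bound this Lipschitz constant and $|q|$. If $c_0=a$ or $c_0$ is the right endpoint of a gap, put $c=c_0$. Otherwise take $c\in\T$ slightly smaller than $c_0$. Choose $d\ge d_0$ in the same way.

Up to a null set, $N\subset[c,c_0]\cup[d_0,d]$, and $|B|\ge d_0-c_0$. So Lemma~\ref{lem:transfer} applies when $c$ and $d$ are close enough to the cell. Hence $q$ is Lipschitz on $[c,d]$, and also on any adjacent gap. Thus $\Sigma(q)$ meets no cell.

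Next, let $t\in(a,b)$ be a buried point at which $s\mapsto\int_a^s|\dot q|$ has a finite derivative. Take $R\ge1$ larger than $\max|q|$ and larger than twice that derivative. Points $c<t<d$ of $\T$ close to $t$ satisfy \eqref{eq:small}, so $t\notin\Sigma(q)$. Therefore $|\Sigma(q)|=0$.
\end{proof}

There is no other restriction on the singular set, even for small analytic perturbations of the free particle.

\begin{theorem}[prescribed singular sets]\label{thm:sets}
Let $E\subset\T^*$ be compact with $|E|=0$, and let $\eps>0$. There are a real-analytic Tonelli Lagrangian $L:\R\times\R\to\R$ with $|L(x,v)-v^2|\le\eps$ everywhere, and boundary values, such that every minimizer $q$ of \eqref{problem} has $\Sigma(q)=E$. If $E\ne\emptyset$, the infimum of $I$ over $\mathrm{C}^1_{rd}$ is not attained.
\end{theorem}

The Lagrangian will be almost affine between consecutive integer speeds, so that a small term decides where a minimizer has speed $k$ and where it has speed $k+1$. That choice brings the minimizer near certain narrow wells at the right endpoints of selected gaps. Landing in a well is rewarded for the whole length of the gap, however narrow the well is. The wells therefore hold the minimizer in place, and the argument can be repeated between them at the next speed.

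\begin{proof}
For $E=\emptyset$ take $L=v^2$. Let $E\neq\emptyset$. Scaling $t$ and $x$ by a common factor, we may assume $b-a=1$. It suffices to treat $\eps=1$, since the minimizers of $\alpha^2L(x/\alpha,v/\alpha)$ are those of $L$ multiplied by $\alpha$.

\medskip\noindent\emph{Step 1: covers of $E$.}
For $r>0$, the set $\{t\in[a,b]:\dist(t,E)<r\}$ has finitely many components, and its measure tends to $0$ with $r$. In each component let $e\le e'$ be the first and last points of $E$. Since they are buried, the following choices can be made with gaps whose closures lie in that component.
\begin{itemize}
\item If $e=a$, put $s=c=a$. Otherwise choose a gap $(s,c)$ to the left of $e$.
\item If $e'=b$, put $d=s'=b$. Otherwise choose two gaps to the right of $e'$. Let $d$ be the right endpoint of the first and $s'\ge d$ the left endpoint of the second.
\end{itemize}
Let $U$ be the union of the intervals $[s,s']$ and $V\subset U$ the union of the intervals $[c,d]$. Then $V$ is a neighborhood of $E$ in $[a,b]$. Let $P$ consist of the points $c\ne a$ and $d\ne b$. We call $p\in P$ a \emph{pin} and $(\rho(p),p)$ its \emph{pin gap}. Pin gaps lie in $U$, and their closures miss $E$.

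Choose a smooth $\chi:\R\to[0,1]$ that equals $1$ on each $[c,s']$, rises from $0$ to $1$ inside each gap $(s,c)$, falls from $1$ to $0$ inside each gap $(s',\sigma(s'))$, and is locally constant off compact subsets of these gaps. Then
\begin{equation}\label{eq:chi}
\chi(\sigma(t))=\mathbf 1_U(t)\quad\text{for a.e. }t\in[a,b].
\end{equation}
We call $(U,V,P,\chi)$ a cover of radius $r$.

\medskip\noindent\emph{Step 2: parameters.}
Start with $U_1=V_1=[a,b]$, $P_1=\emptyset$, $\chi_1=1$ and $\eps_1=\eta_0=1/64$. For $k=1,2,\dots$ make the following choices, in this order.

First choose a cover $(U_{k+1},V_{k+1},P_{k+1},\chi_{k+1})$ of radius at most $2^{-k}$ such that $U_{k+1}$ lies in $V_k$, misses the closed pin gaps of $P_k$, and satisfies
\begin{equation}\label{eq:size}
(k+1)^2|U_{k+1}|\le2^{-k}\eta_{k-1}.
\end{equation}
Since $U_{k+1}\neq[a,b]$, each of its components contains a pin gap. Let $\lambda_{k+1}>0$ be the least of $\dist(E,[a,b]\setminus V_{k+1})$ and the lengths of the pin gaps of $P_{k+1}$. Let $K_k\ge1$ bound the Lipschitz constants of $\chi_k$ and $\chi_{k+1}$ and, if $k\ge2$, the number $1/\dist(P_k,U_{k+1})$.

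Then choose $0<\eps_{k+1}\le\eta_{k-1}$ so small that the inequality below holds, and define $\eta_k$:
\begin{equation}\label{eq:par}
\zeta_k:=25e^{K_k}\eps_{k+1}\le\frac{\lambda_{k+1}}{4\,\#P_{k+1}},
\qquad
\eta_k:=\frac{\eps_{k+1}\lambda_{k+1}}{20K_k}.
\end{equation}
We have $\eta_k\le\eps_{k+1}\le\eta_{k-1}\le\eps_k$ and $\eta_{k+1}\le\zeta_k\le\lambda_{k+1}/4$.

Define a trajectory $u$ by $u(a)=0$ and $\dot u=k$ on $U_k\setminus U_{k+1}$. By \eqref{eq:size},
\begin{equation}\label{eq:tail}
\int_{U_{k+2}}\dot u^2\le\eta_k .
\end{equation}
We take $q_a=u(a)$ and $q_b=u(b)$. Extend $u$ to $\R$ with slope $1$. Its inverse is $1$-Lipschitz.

\medskip\noindent\emph{Step 3: the Lagrangian.}
The functions $h_k=\chi_k\circ u^{-1}$ are smooth, because $u$ is affine on gaps. Put $g_k=1-h_k+h_{k+1}$, so that $0\le g_k\le2$. By \eqref{eq:chi}, $g_k(u^\sigma)=0$ a.e.\ on $U_k\setminus U_{k+1}$. Choose smooth $w_k:\R\to[0,1]$, equal to $1$ on $u(P_k)$ and to $0$ at distance at least $\eta_k$ from $u(P_k)$. In particular $w_1=0$. Let
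\[
\beta_k=\tfrac18g_k-\eps_kw_k\quad(k\ge1),\qquad\beta_k=0\quad(k\le0).
\]
Let $\Theta$ be the piecewise affine interpolation of $v^2$ at the integers, let $\tau(w)=(1-|w|)^+$, and put
\[
L_0(x,v)=\Theta(v)+\sum_k\beta_k(x)\,\tau(v-k).
\]
The slope of $L_0(x,\cdot)$ jumps at $v=k$ by $D_k=2+\beta_{k-1}-2\beta_k+\beta_{k+1}\in[1,3]$.

We round off these corners. For $k\in\Z$ let $\phi_k$ be a smooth even probability density that is positive exactly on $(-1,1)$. Let $r_k$ be the difference between $w^+*\phi_k$ and $w^+$. It vanishes for $|w|\ge1$, and it is uniformly as small as we wish if $\phi_k$ is concentrated near $0$. The function $L_1=L_0+\sum_kD_k(x)r_k(v-k)$ is smooth, and $\partial_v^2L_1=\sum_kD_k(x)\phi_k(v-k)>0$. With suitable $\phi_k$, Theorem~\ref{thm:whitney} gives a real-analytic $L$ with $\partial_v^2L>0$, $|\partial_x(L-L_1)|\le1$ and
\begin{equation}\label{eq:approx}
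|L-L_0|\le\tfrac1{64}\ \text{ everywhere},\qquad
|L-L_0|\le\eta_k\ \text{ for }v\ge k-1\quad(k\ge1).
\end{equation}
In particular $|L-v^2|\le1$, so $L$ is a Tonelli Lagrangian.

Fix $k\ge1$. Let $\ell_k$ be the affine function that agrees with $\Theta$ on $[k,k+1]$, and put $m_k=k+h_{k+1}$. We claim that, for all $(x,v)$,
\begin{equation}\label{eq:lowerpt}
L(x,v)-\ell_k(v)\ge\tfrac3{32}|v-m_k(x)|-\eps_kw_k(x)-\eps_{k+1}w_{k+1}(x)-2\eta_k .
\end{equation}
Write $h=h_{k+1}(x)$ and $F(v)=\frac18\sum_{j\ge1}g_j(x)\tau(v-j)$. Since $g_k\ge h$ and $g_{k+1}\ge1-h$, for $0\le\vartheta\le1$ we have
\[
8F(k+\vartheta)\ge h(1-\vartheta)+(1-h)\vartheta\ge|\vartheta-h| .
\]
Also $F$ is $\frac14$-Lipschitz, and $\Theta-\ell_k\ge2\dist(v,[k,k+1])$. Hence $\Theta-\ell_k+F\ge\frac18|v-m_k(x)|$ for every $v$.

The terms $\eps_jw_j\tau(v-j)$ with $j<k$ add up to at most $\frac1{64}(k-v)^+$. Those with $j\ge k+2$ add up to at most $\eps_{k+2}\le\eta_k$. By \eqref{eq:approx}, $L\ge L_0-\eta_k-\frac1{64}(k-v)^+$. As $(k-v)^+\le|v-m_k(x)|$, inequality \eqref{eq:lowerpt} follows.

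\medskip\noindent\emph{Step 4: every minimizer follows $u$.}
Let $q$ be a minimizer. We prove by induction on $k\ge1$ that
\begin{equation}\label{eq:ind}
|q-u|\le\zeta_k\ \text{ on }V_k,\qquad |q-u|\le\eta_{k+1}\ \text{ on }P_{k+1}.
\end{equation}
Fix a component $J=[c,d]$ of $V_k$. The boundary conditions and the previous case of \eqref{eq:ind} give $|q-u|\le\eta_k$ at $c$ and $d$. If $k\ge2$, they also give $|q-u|\le\lambda_k/4$ on $J$. Put
\[
X=\int_J|\dot q-m_k(q^\sigma)|,\qquad
Q=\int_Jw_{k+1}(q^\sigma),\qquad
\Gamma=\sum_{p\in P_{k+1}\cap J}(p-\rho(p)).
\]
Let $d^-=\rho(d)$ if $d\in P_k$, and $d^-=d=b$ otherwise. Put $\omega=(d-d^-)\,w_k(q(d))$.

\emph{Lower bound for the action of $q$.}
We first show that
\begin{equation}\label{eq:wells}
\int_Jw_k(q^\sigma)\le\omega+2\eta_k+X .
\end{equation}
This is trivial for $k=1$. Let $k\ge2$, and let $t\in[c,d^-)$ satisfy $w_k(q^\sigma(t))\ne0$. If $d\in P_k$, then $q^\sigma(t)\le u(d^-)+\lambda_k/4<u(d)-\eta_k$. So in all cases $q^\sigma(t)$ is within $\eta_k$ of $u(p)$ for a pin $p\le c$ in $P_k$. This gives $q^\sigma(t)\le q(c)+2\eta_k$, and therefore
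\[
t-c\le k(\sigma(t)-c)=q^\sigma(t)-q(c)+\int_c^{\sigma(t)}(k-\dot q)\le2\eta_k+X .
\]
The interval $(d^-,d)$ contributes $\omega$, so \eqref{eq:wells} holds. Integrating \eqref{eq:lowerpt}, we obtain
\begin{equation}\label{eq:lower}
\int_J\bigl(L(q^\sigma,\dot q)-\ell_k(\dot q)\bigr)\ge\tfrac1{16}X-\eps_k\omega-\eps_{k+1}Q-3\eta_k .
\end{equation}

\emph{A competitor.}
On $J$ let $y=u+\xi$, where $\xi$ equals $q-u$ at $c$ and $d$, vanishes on the convex hull of $U_{k+1}\cap J$, and is affine on the remaining intervals. Then $y$ is affine on gaps, $|\xi|\le\eta_k$ and $|\dot\xi|\le K_k\eta_k\le1$. Thus $\dot y\ge k-1$, and $L\le L_0+\eta_k$ along $y$. We estimate $L_0(y^\sigma,\dot y)-\ell_k(\dot y)$ a.e.\ on three sets.
\begin{itemize}
\item On $J\setminus U_{k+1}$ it is at most $4K_k\eta_k-\eps_kw_k(y^\sigma)$. Indeed, $L_0-\ell_k$ is $3$-Lipschitz in $v\in[k-1,k+1]$, the function $g_k$ is $2K_k$-Lipschitz, and $g_k(u^\sigma)=0$. This set contains $(d^-,d)$, where $y^\sigma=q(d)$.
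\item On $(J\cap U_{k+1})\setminus U_{k+2}$ it equals $-\eps_{k+1}w_{k+1}(u^\sigma)$. On the pin gaps of $P_{k+1}$ this is $-\eps_{k+1}$.
\item On $J\cap U_{k+2}$ it is at most $\dot u^2$.
\end{itemize}
Together with \eqref{eq:tail}, these estimates give
\begin{equation}\label{eq:upper}
\int_J\bigl(L(y^\sigma,\dot y)-\ell_k(\dot y)\bigr)\le-\eps_k\omega-\eps_{k+1}\Gamma+6K_k\eta_k .
\end{equation}
The integrals of $\ell_k(\dot q)$ and $\ell_k(\dot y)$ over $J$ are equal. Minimality of $q$, with \eqref{eq:lower}, \eqref{eq:upper} and \eqref{eq:par}, now yields
\begin{equation}\label{eq:key}
\tfrac1{16}X+\eps_{k+1}(\Gamma-Q)\le9K_k\eta_k<\tfrac12\eps_{k+1}\lambda_{k+1}.
\end{equation}

\emph{The first inequality in \eqref{eq:ind}.}
Since $Q\le1$, \eqref{eq:key} gives $X\le24\eps_{k+1}$. We have $\dot u=m_k(u^\sigma)$ a.e.\ on $J\setminus U_{k+2}$, so $\int_J|\dot u-m_k(u^\sigma)|\le\eta_k$ by \eqref{eq:tail}. Put $f(t)=\max_{[t,d]}|q-u|$. Integrate backwards from $d$, using that $m_k$ is $K_k$-Lipschitz and that $s\le\sigma(s)\le d$ for $s<d$. This gives
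\[
f(t)\le2\eta_k+X+K_k\int_t^df(s)\,ds .
\]
By Gronwall's inequality, $f\le25e^{K_k}\eps_{k+1}=\zeta_k$ on $J$.

\emph{The second inequality in \eqref{eq:ind}.}
Let $t\in[c,d)$ satisfy $w_{k+1}(q^\sigma(t))\ne0$. Then $|\sigma(t)-p|\le\zeta_k+\eta_{k+1}\le2\zeta_k$ for some $p\in P_{k+1}$. The pin gap of $p$ is longer than $2\zeta_k$, and $\sigma(t)\in\T$. Hence $\rho(p)\le t\le p+2\zeta_k$. By \eqref{eq:par},
\[
Q\le\sum_{p\in P_{k+1}\cap J}(p-\rho(p))\,w_{k+1}(q(p))+\tfrac12\lambda_{k+1}.
\]
If $w_{k+1}(q(p))=0$ for one of these pins, then $\Gamma-Q\ge\lambda_{k+1}/2$, contrary to \eqref{eq:key}. So for each $p\in P_{k+1}\cap J$ there is $p'\in P_{k+1}$ with $|q(p)-u(p')|\le\eta_{k+1}$. Then $|p-p'|\le2\zeta_k<\lambda_{k+1}$, which forces $p'=p$. As $P_{k+1}\subset V_k$, the induction is complete.

\medskip\noindent\emph{Step 5: the singular set.}
By \eqref{eq:ind}, the slope of $q$ on a pin gap of $P_{k+1}$ is at least $k$. Each component of $U_{k+1}$ contains such a gap, and $|U_{k+1}|\to0$. Hence $E\subset\Sigma(q)$.

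Suppose that $q(t)=u(e)$ with $e\in E$. If $t\in V_k$, then $|t-e|\le|u(t)-q(t)|\le\lambda_{k+1}/4$, so $t\in V_{k+1}$. By induction this holds for all $k$, and thus $t=e$. Consequently $t\notin E$ implies $q(t)\notin u(E)$.

Let $t\notin E$ be buried. The supports of the derivatives $\beta_k'$ shrink to $u(E)$, so only finitely many meet a small neighborhood of $q(t)$. Thus $\partial_xL$ is bounded for $x$ near $q(t)$, uniformly in $v$. Convexity and $|L-v^2|\le1$ give $|\partial_vL|\le2|v|+3$. The point $t$ has arbitrarily small neighborhoods in $[a,b]$ with endpoints in $\T$, so Lemma~\ref{lem:EL} gives $t\notin\Sigma(q)$. With Theorem~\ref{thm:partial}, this proves $\Sigma(q)=E$.

Finally, approximate $\dot q$ in $L^2$ by continuous functions with the same integral, and average them over each gap. Averaging is a contraction of $L^2$ that fixes $\dot q$. The primitives $y_j$ with $y_j(a)=q_a$ are therefore trajectories of class $\mathrm{C}^1_{rd}$ with $y_j(b)=q_b$ and $\dot y_j\to\dot q$ in $L^2$. Since $L-v^2$ is bounded and continuous, $I[y_j]\to I[q]$. A solution in the class $\mathrm{C}^1_{rd}$ would thus be a Lipschitz minimizer, and there is none.
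\end{proof}

We turn to the Lavrentiev phenomenon. The positive result requires neither convexity nor growth. On intervals it uses the classical change of time of \cite{ASC,CFM,CM}.

\begin{theorem}[absence of the Lavrentiev phenomenon]\label{thm:nogap}
If $\T^*=\emptyset$ and $L$ is continuous and nonnegative, then \eqref{problem} does not exhibit the Lavrentiev phenomenon.
\end{theorem}

\begin{proof}
Fix an admissible trajectory $q$ with $I[q]<\infty$, and let $I_t$ be its action on $[a,t]$. For $t\in\T$, let $S_t(x)$ be the infimum of the action on $[a,t]$ over Lipschitz trajectories from $q_a$ to $x$. Put
\[
\underline S_t=\lim_{r\to0}\ \inf_{|x-q(t)|\le r}S_t(x),\qquad
\overline S_t=\lim_{r\to0}\ \sup_{|x-q(t)|\le r}S_t(x).
\]
A trajectory may wait at $x$. Hence, for $x$ in a fixed bounded neighborhood of $q([a,b])$,
\begin{equation}\label{eq:wait}
S_t(x)\le S_s(x)+C(t-s)\qquad(s<t\text{ in }\T).
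\end{equation}
We claim that every cell $[c,d]$ satisfies
\begin{equation}\label{eq:cell}
\overline S_d\le\underline S_c+I_d-I_c .
\end{equation}
For a gap this follows from the continuity of $L$. For an interval, fix $R\ge1$ such that $B=\{t\in[c,d]:|\dot q|\le R\}$ has positive measure. For $K>R$ let $A=\{t\in[c,d]:|\dot q|>K\}$. Given $x$ near $q(c)$ and $x'$ near $q(d)$, follow the segment from $x$ to $q(c)$, then the arc $q$, then the segment from $q(d)$ to $x'$. Run the two segments and the part of the arc over $A$ at unit speed. This takes an additional time
\[
\theta\le\theta':=|x-q(c)|+|x'-q(d)|+\int_A|\dot q| .
\]
When $\theta'$ is small, recover that time by doubling the speed on a subset of $B$ of measure $2\theta$. The result is a Lipschitz arc from $x$ to $x'$ of duration $d-c$. Its action is at most $I_d-I_c+C'\theta'$, with $C'$ independent of $K$. This proves \eqref{eq:cell}.

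Let $Z$ be the set of points of $\T\setminus\{b\}$ that are not the left endpoint of a cell. As $\T^*=\emptyset$, each $z\in Z$ is the right endpoint of a cell. Such cells are disjoint for distinct $z$, so $Z$ is countable. Given $\eps>0$, choose $\eps_z>0$ with $\sum_z\eps_z\le\eps$. Put $F(t)=I_t+\sum_{z<t}\eps_z$, and call $t\in\T$ \emph{good} if $\underline S_t\le F(t)$.

The point $a$ is good. Let $t^*$ be the supremum of the $t\in\T$ such that all points of $\T\cap[a,t]$ are good. By \eqref{eq:wait} and the monotonicity of $F$, the point $t^*$ is good. It is not the left endpoint of a cell, for then \eqref{eq:cell} would make all points of $\T$ in that cell good. So $t^*$ is the right endpoint of a cell, and \eqref{eq:cell} gives $\overline S_{t^*}\le F(t^*)$.

If $t^*<b$, then $t^*\in Z$ and $\sigma(t^*)=t^*$. All $t\in\T$ slightly larger than $t^*$ then satisfy
\[
S_t(q(t))\le S_{t^*}(q(t))+C(t-t^*)\le F(t^*)+\eps_{t^*}\le F(t),
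\]
which contradicts the definition of $t^*$. Hence $t^*=b$, and $S_b(q_b)\le\overline S_b\le I[q]+\eps$.
\end{proof}

Conversely, one buried point is enough to produce the phenomenon.

\begin{theorem}[occurrence of the Lavrentiev phenomenon]\label{thm:gap}
If $\T^*\ne\emptyset$, there are a nonnegative real-analytic Tonelli Lagrangian on $\R\times\R$ and boundary values for which \eqref{problem} exhibits the Lavrentiev phenomenon.
\end{theorem}

The Lagrangian will enforce speed limits that depend on the position. Before the buried point, they prevent a trajectory from getting ahead of a steep reference trajectory. After it, a trajectory that is slightly behind must cross a selected gap slowly, which leaves it further behind at the next one.

\begin{proof}
Translate time so that $0\in\T^*$. Write $W[q]=\int_a^bW(q^\sigma,\dot q)$. We construct a trajectory $u$ with $u(0)=0$ and $\dot u\in L^2$, and a smooth $W\ge0$, convex in $v$, such that:
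\begin{itemize}
\item $W[u]\le\frac12$;
\item no Lipschitz trajectory $q$ with the boundary values of $u$ has $W[q]\le1$.
\end{itemize}
This suffices. For the Lagrangian $1+v^2+KW$, the two infima then differ by at least $K/2-\int\dot u^2$. Theorem~\ref{thm:whitney} replaces it by a real-analytic Tonelli Lagrangian at uniform distance at most $1$, and the difference stays positive if $K$ is large.

The function $W$ is a sum of penalties of one type. Given a smooth \emph{cutoff} $\alpha:\R\to[0,1]$, a smooth \emph{speed limit} $m:\R\to\R$ and a \emph{tolerance} $\eta>0$, put
\[
\Pi(x,v)=\frac2\eta\,\alpha(x)\,\psi(v-m(x)),
\]
where $\psi$ is smooth and convex and $0\le\psi(w)\le w^+\le\psi(w)+\eta/(2(b-a))$. Then
\begin{equation}\label{eq:pen}
\Pi[q]\le1\quad\Longrightarrow\quad\int_a^b\alpha(q^\sigma)\,(\dot q-m(q^\sigma))^+\le\eta .
\end{equation}
If $a=0$, omit Steps 1--3 and put $W^-=0$. If $b=0$, omit Step 4 and put $W^+=0$.

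\medskip\noindent\emph{Step 1: gaps to the left of $0$.}
We choose constants $M\ge4$ and $\kappa\in\{0,2\}$, and gaps $(s_k,t_k)$ of length $\mu_k$, with $a=t_0\le s_1<t_1\le s_2<\cdots$. We also choose points $r_k\in\{t_k,s_{k+1}\}$. The first requirement is
\begin{equation}\label{eq:sparse}
(M+k+3)^2|r_k|\le2^{-k-6}\min_{1\le i\le k}\mu_i .
\end{equation}
The second is that every gap $(s,t)$ to the left of $(s_k,t_k)$ satisfies
\begin{equation}\label{eq:record}
\kappa\,(t-s-\mu_k)\le\tfrac12M(t_k-t).
\end{equation}

\emph{Case A: the ratio $(t-s)/|t|$ is unbounded over gaps $(s,t)\subset(a,0)$.}
Take $M=4$, $\kappa=0$ and $r_k=t_k$. Then \eqref{eq:record} is trivial. Choosing successive gaps with a large enough ratio gives \eqref{eq:sparse}.

\emph{Case B: there is $\gamma\in(0,1]$ with $\gamma(t-s)\le|t|/2$ for all these gaps.}
Take $M=4/\gamma$, $\kappa=2$ and $r_k=s_{k+1}$. Call $t+\gamma(t-s)$ the \emph{reach} of the gap $(s,t)$. It lies in $[t,t/2]$. Condition \eqref{eq:record} says that no earlier gap has a larger reach than $(s_k,t_k)$.

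Gaps with this property exist arbitrarily near $0$. Indeed, take any gap $G\subset(a,0)$. An earlier gap with a larger reach is longer than $G$, so there are only finitely many. Among these gaps and $G$, one of maximal reach has the property. Its right endpoint is at most twice as far from $0$ as that of $G$. Since $0$ is buried, the left endpoints also tend to $0$ as $G$ approaches $0$. Successive choices now give \eqref{eq:sparse}.

\medskip\noindent\emph{Step 2: penalties on the left.}
Put $M_k=M+k$. Define $u$ on $[a,0]$ by $u(0)=0$ and
\[
\dot u=M_k\ \text{ on }(t_{k-1},s_k),\qquad\dot u=M_k+\kappa\ \text{ on }(s_k,t_k).
\]
On $(r_k,r_{k+1})$ we have $\dot u\le M+k+3$. Hence \eqref{eq:sparse} gives $\int_{r_k}^0\dot u^2\le2^{-k-5}\mu_k$. With $x_k=u(t_k)$,
\begin{equation}\label{eq:xk}
x_k-x_{k-1}=M_k(t_k-t_{k-1})+\kappa\mu_k\ge4\mu_k .
\end{equation}
Let $\Pi_k$ be the penalty with tolerance $\mu_k/4$, with cutoff $\alpha_k=0$ for $x\le x_{k-1}$ and $\alpha_k=1$ for $x\ge x_{k-1}+\mu_k/4$, and with speed limit
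\[
m_k(x)=\begin{cases}
M_k,&x\le x_k-\mu_k,\\
M_k+\kappa,&x=x_k,\\
M_k+\kappa-1,&x\ge x_k+\mu_{k+1}/4,
\end{cases}
\]
taken monotone on each of the two remaining intervals. Since $\Pi_k=0$ for $v\le k+3$, the sum $W^-=\sum_k\Pi_k$ is smooth. Also $\Omega(v)=\sup_xW^-(x,v)$ is finite, and it vanishes for $v\le4$.

Along $u$, the penalty $\Pi_k$ vanishes up to time $r_k$. Indeed, its cutoff is zero before $t_{k-1}$, and $u$ obeys the speed limit on $(t_{k-1},r_k)$. On $(r_k,0)$ it contributes at most $(8/\mu_k)\int_{r_k}^0\dot u\le2^{-k-2}$. Hence $\int_a^0W^-(u^\sigma,\dot u)\le\frac14$.

\medskip\noindent\emph{Step 3: no trajectory gets ahead.}
Let $q(a)=u(a)$ and $W^-[q]\le1$. We claim that
\begin{equation}\label{eq:ahead}
q(t_k)\le x_k+\mu_{k+1}/4\qquad(k\ge0).
\end{equation}
This holds for $k=0$. Suppose that it holds for $k-1$ and fails for $k$. Let $t'$ be the last time in $[t_{k-1},t_k]$ at which $q=x_{k-1}+\mu_k/4$. Then $\alpha_k(q^\sigma)=1$ on $(t',t_k)$, and \eqref{eq:pen} gives
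\begin{equation}\label{eq:forward}
q(t)\le x_{k-1}+\tfrac12\mu_k+\int_{t'}^tm_k(q^\sigma)\qquad(t'\le t\le t_k).
\end{equation}
Let $t^*$ be the first time after $t'$ at which $q=x_k-\mu_k$. Let $(s,t)$ be the gap containing $t^*$, or put $s=t=t^*$ if $t^*\in\T$. On $(t',t^*)\setminus[s,t]$ we have $m_k(q^\sigma)=M_k$, and everywhere $m_k\le M_k+\kappa$.

Suppose that $t^*\le s_k$. Then $t_k-t\ge\mu_k$. Inequality \eqref{eq:record} also holds, trivially, when $s=t$. By \eqref{eq:forward}, \eqref{eq:xk} and \eqref{eq:record},
\begin{align*}
q(t^*)&\le x_{k-1}+\tfrac12\mu_k+M_k(t-t_{k-1})+\kappa(t-s)\\
&=x_k+\tfrac12\mu_k-M_k(t_k-t)+\kappa(t-s-\mu_k)\le x_k-\tfrac32\mu_k ,
\end{align*}
which is false. Therefore $(s,t)=(s_k,t_k)$. On this gap $m_k(q^\sigma)=M_k+\kappa-1$, because \eqref{eq:ahead} fails for $k$. Now \eqref{eq:forward} gives
\[
q(t_k)\le x_{k-1}+\tfrac12\mu_k+M_k(s_k-t_{k-1})+(M_k+\kappa-1)\mu_k=x_k-\tfrac12\mu_k ,
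\]
again a contradiction. This proves \eqref{eq:ahead}. Since $x_k\le-M_{k+1}|t_k|$ and $\mu_{k+1}\le|t_k|$, we obtain
\begin{equation}\label{eq:left}
q(t_k)\le-k|t_k| .
\end{equation}

\medskip\noindent\emph{Step 4: the right of $0$.}
Choose gaps $(c_k,d_k)$ of length $\nu_k$ with $b=c_0\ge d_1>c_1\ge d_2>\cdots>0$ and
\[
\bigl(\Omega(k+2)+(k+2)^2\bigr)c_k\le2^{-k-2}\qquad(k\ge1).
\]
Let $u(0)=0$ and $\dot u=k+1$ on $(c_k,c_{k-1})$. Then $\dot u\in L^2$ and $\int_0^bW^-(u^\sigma,\dot u)\le\frac14$.

Put $z_k=u(d_k)$ and $\theta_k=\frac14\min(\nu_k,\nu_{k+1})$. Let $\Pi_k'$ be the penalty with tolerance $\theta_k$ and the following data. Its cutoff is $0$ for $x\le z_k-2\nu_k$ and $1$ for $x\ge z_k-\nu_k$. Its speed limit is nondecreasing, equal to $k$ for $x\le z_k-\theta_k$ and to $k+1$ for $x\ge z_k$. The sum $W^+=\sum_k\Pi_k'$ is locally finite. Each $\Pi'_k$ vanishes along $u$: before $c_k$ its cutoff is zero, and afterwards $u$ obeys its speed limit.

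Let $q(b)=u(b)$ and $W^+[q]\le1$. We claim that
\begin{equation}\label{eq:behind}
q(c_k)\ge u(c_k)-\nu_{k+1}/2\qquad(k\ge0).
\end{equation}
This holds for $k=0$. Assume it for $k-1$. If $t\in[d_k,c_{k-1}]$ and $q>z_k-\nu_k$ on $(t,c_{k-1}]$, then \eqref{eq:pen} gives
\[
q(t)\ge u(t)-\tfrac12\nu_k-\theta_k\ge z_k-\tfrac34\nu_k .
\]
By continuity, this bound holds down to $t=d_k$. In particular the cutoff equals $1$ along $q$ on the gap $(c_k,d_k)$.

If $q(d_k)\ge z_k-\theta_k$, then $q(c_k)\ge q(d_k)-(k+1)\nu_k-\theta_k\ge u(c_k)-2\theta_k$. Otherwise the speed limit on the gap is $k$, and $q(c_k)\ge z_k-\frac34\nu_k-k\nu_k-\theta_k\ge u(c_k)$. This proves \eqref{eq:behind}. Since $u(c_k)\ge(k+2)c_k$ and $\nu_{k+1}\le c_k$, we obtain
\begin{equation}\label{eq:right}
q(c_k)\ge kc_k .
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.}
Let $W=W^-+W^+$. Then $W[u]\le\frac12$. Let $q$ have the boundary values of $u$, and let $W[q]\le1$. Then $q(0)=0$: this is a boundary condition if $0\in\{a,b\}$, and follows from \eqref{eq:left} and \eqref{eq:right} otherwise. Either of these inequalities now shows that $q$ is not Lipschitz.
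\end{proof}

We can now prove the characterization announced in the introduction.

\begin{theorem}[regular time scales]\label{thm:main}
Let $\T$ be a compact time scale with at least two points, and let $n\ge1$. The following are equivalent, each of \emph{(ii)--(iv)} being required for all boundary values.
\begin{enumerate}
\item[(i)] $\T^*=\emptyset$.
\item[(ii)] For every Tonelli Lagrangian on $\R^n\times\R^n$, the infimum in \eqref{problem} over $\mathrm{C}^1_{rd}$ is attained.
\item[(iii)] For every locally Lipschitz superlinear Lagrangian, every minimizer of \eqref{problem} is Lipschitz.
\item[(iv)] For no continuous nonnegative Lagrangian does \eqref{problem} exhibit the Lavrentiev phenomenon.
\end{enumerate}
If \emph{(i)} fails, each of \emph{(ii)--(iv)} fails for a real-analytic Tonelli Lagrangian.
\end{theorem}

\begin{proof}
Assume (i). Theorem~\ref{thm:partial} and compactness give (iii), and Lemma~\ref{lem:EL} then gives (ii). Theorem~\ref{thm:nogap} gives (iv).

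Now let $t$ be a buried point. For $n=1$, Theorem~\ref{thm:sets} with $E=\{t\}$ disproves (ii) and (iii), and Theorem~\ref{thm:gap} disproves (iv). For $n>1$, add $v_2^2+\dots+v_n^2$ to these Lagrangians and give the new coordinates zero boundary values.
\end{proof}

\begin{ex}
Intervals, finite sets and their finite unions have no buried points. Neither have $\{-1,0\}\cup\{2^{-k}:k\ge0\}$ and $[-1,0]\cup\{1/k:k\ge1\}$, although they have infinitely many gaps. Properties (ii)--(iv) hold on all of them.
\end{ex}

\begin{ex}
Let $\lambda>1$. On the quantum time scale $\{0\}\cup\{\lambda^{-k}:k\ge0\}$, and on $\{0\}\cup\{\pm\lambda^{-k}:k\ge0\}$, the only buried point is $0$. For a locally Lipschitz superlinear Lagrangian, a minimizer can be singular there and nowhere else. On the middle-thirds Cantor set, all points except the endpoints of gaps are buried. An analytic autonomous problem on it can therefore have an uncountable singular set.
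\end{ex}

\begin{remark}
The reflection $t\mapsto-t$ preserves buried points and exchanges the two endpoints of each gap. Hence the statements about singular sets and the Lavrentiev phenomenon also hold for the non-shifted functional $\int_a^bL(q,q^\Delta)\,\Delta t$.
\end{remark}

\section{AN APPLICATION: TIME DISCRETIZATION}\label{sec:appl}

The Lagrangians of Theorems~\ref{thm:sets} and~\ref{thm:gap} are adapted to the time scale. In discretization the order is reversed: the Lagrangian is given and the time scale is refined. Then the singularities disappear, with no condition on the ratios of neighboring steps.

\begin{theorem}[uniform Lipschitz bound]\label{thm:fine}
Let $L$ be locally Lipschitz, superlinear and convex in $v$, and fix $a,b,q_a,q_b$. There are $h>0$ and $R'$ with the following property. If $\T$ has endpoints $a,b$ and no gap longer than $h$, then every minimizer of \eqref{problem} satisfies $|\dot q|\le R'$ a.e.
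\end{theorem}

\begin{proof}
Otherwise there are time scales $\T_j$ whose longest gaps tend to $0$, and minimizers $q_j$ with $\|\dot q_j\|_\infty\ge j$. Comparison with the affine trajectory bounds their actions. Passing to a subsequence, $q_j\to q$ uniformly and $\dot q_j\to\dot q$ weakly in $L^1$. Also $q_j\circ\sigma_j\to q$ uniformly.

The problem on the interval $[a,b]$ has a minimizer $y$ by the direct method, and $y$ is Lipschitz by Theorem~\ref{thm:dmf}. Interpolate $y$ affinely across the gaps of $\T_j$. The derivatives of the interpolants are bounded and converge a.e.\ to $\dot y$, so their actions converge to that of $y$. By Theorem~\ref{thm:ioffe}, $q$ is also a minimizer on $[a,b]$. It therefore has a finite Lipschitz constant $K$.

Let $R_0=\sup_j\|q_j\|_\infty$. Choose $C\ge1$ such that $L\ge|v|-C$ everywhere, and $L\le C$ for $|x|\le R_0$ and $|v|\le K+1$. Let $R'$ and $\delta\le b-a$ be given by Lemma~\ref{lem:transfer} for $R=\max(R_0,4C)$.

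For large $j$, points of $\T_j$ divide $[a,b]$ into intervals $[c,d]$ of length between $\delta/4$ and $\delta$, on each of which the chord of $q_j$ has speed at most $K+1$. Comparing $q_j$ with that chord gives $\int_c^d|\dot q_j|\le2C(d-c)$. Thus \eqref{eq:small} holds and $\|\dot q_j\|_\infty\le R'$, a contradiction.
\end{proof}

\section{CONCLUSION AND FUTURE WORK}

The second Euler--Lagrange equation does not extend to time scales. Its three main consequences for autonomous problems extend exactly to the time scales without buried points. On those, $\mathrm{C}^1_{rd}$ is an adequate class for Tonelli Lagrangians. On every other time scale it may contain no solution, and may even give the wrong infimum. The singular sets that occur are precisely the compact null sets of buried points.

Two questions are left open. Our counterexamples are real-analytic but not polynomial, and we do not know whether an autonomous polynomial Tonelli Lagrangian can exhibit the Lavrentiev phenomenon on a quantum time scale. Also, Theorem~\ref{thm:partial} uses Lipschitz dependence on the position, which Theorem~\ref{thm:dmf} does not need. It would be interesting to find the time scales on which minimizers are Lipschitz for all continuous superlinear Lagrangians.

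\end{document}
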